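# Path Roughness Determines the Minimax Rate and the Optimal Confidence Band in Occupation-Time Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wearable signal is often summarized by the time it spends above each threshold, and a regression on this occupation-time curve is used to decide which thresholds matter. We determine how well that can be done in the direct binomial model for right-censored competing risks. If the threshold effect has smoothness $s$ and the signal has roughness index $H\in(0,1)$, the minimax uniform error has exact order $(\log n/n)^{s/(2s+3+1/H)}$. For smooth Gaussian signals the exponent is $s/(2s+4)$. We also obtain the exact rate for rough signals when the effect varies over time, which is the continuously additive functional model. The rates require no eigenvalue condition. They hold separately for each signal distribution in a class containing elliptic diffusions and Gaussian processes with random trends. One simultaneous band attains them without knowledge of $H$, and it covers in finite samples for every signal distribution. Finally, if a Brownian signal is stored as a fixed number of interval means, no polynomial rate is possible. Up to logarithms, $n^{2/(2s+5)}$ means are necessary and sufficient to retain the full rate.

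## 1 Introduction

This paper asks how precisely a cohort can reveal which levels of a monitored signal carry risk. Zheng et al. (2026) regress the cumulative incidence of chronic kidney disease on occupation-time curves from continuous glucose monitoring (CGM). They then read harmful glucose thresholds from a confidence band for the slope function. The same structure underlies regressions of crop yields on time spent at each temperature (Schlenker and Roberts, 2009). When threshold effects may change during monitoring, it becomes the continuously additive model (Müller et al., 2013; McLean et al., 2014; Cui et al., 2021).

Minimax theory for functional linear and generalized linear regression starts from assumptions on the covariance spectrum of the predictor (Hall and Horowitz, 2007; Dou et al., 2012; Yan and Yao, 2026). For the additive model, Wang and Ruppert (2015) give optimal prediction rates in terms of an assumed eigenvalue decay. Available bands cover the slope at most points (Imaizumi and Kato, 2019), rely on source conditions (Babii, 2020), or need negligible truncation bias (Zheng et al., 2026). Path roughness is known to govern the estimation of points of impact (McKeague and Sen, 2010; Kneip et al., 2016). Xie and Ogden (2026) study the bias caused by estimating a density predictor from finitely many readings.

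For an occupation-time predictor, however, the spectrum is dictated by the underlying trajectory. Probabilists have shown that averaging along a rough path smooths a function by about $1/(2H)$ derivatives (Geman and Horowitz, 1980; Catellier and Gubinelli, 2016). Estimation needs the converse, namely that no threshold effect is smoothed more than this, even after a nonlinear link. To our knowledge, neither this converse nor the resulting minimax rates have been established.

We prove the converse and derive exact rates and an optimal finite-sample band from it. For rough paths, the proof resamples the trajectory on short time blocks. The covariance identity is of Efron–Stein type (Efron and Stein, 1981), and it recovers a derivative from a covariance, as in Härdle and Stoker (1989). The band adapts the bias-aware weighting of Donoho (1994), Armstrong and Kolesár (2018) and Hirshberg and Wager (2021) to a nonlinear link. We also address the question, raised by Zheng et al. (2026), of what is lost by daily aggregation.

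Section 2 gives the model and the band, and Section 3 the main results. Section 4 treats smooth and aggregated signals, and Section 5 discusses limitations. Formal assumptions and all proofs are in the Appendix.

## 2 Model and Estimation

### 2.1 A Direct Binomial Model for Threshold Effects

Each subject has an event time $T$, a cause $D$, covariates $Z\in\mathbb R^L$ that include an intercept, and a continuous trajectory $W=(W_t)_{0\le t\le1}$. Thresholds of interest are scaled to $[0,1]$, and the trajectory may leave this range. For a fixed horizon $t_0$ and inverse link $g$, suppose that

$$
P(T\le t_0,D=1\mid Z,W)=\mu_\gamma=g(\eta_\gamma),\qquad
\eta_\gamma=\theta^\top Z+\int_0^1\!\!\int_0^1\beta(t,u)I(W_t>u)\,du\,dt, \tag{1}
$$

where $\gamma=(\theta,\beta)$. We consider two cases.

- In the **curve model**, $\beta(t,u)=\beta(u)$. The integral is then $\int\beta(u)X(u)\,du$, where $X(u)=\int I(W_t>u)\,dt$ is the occupation-time curve.
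- In the **surface model**, $\beta$ depends on both arguments. The integral is $\int F(t,W_t)\,dt$, where $\partial_uF=\beta$ at levels in $[0,1]$ and $\partial_uF=0$ elsewhere.

Fix $s_1,s_2,R>0$. The parameter space $\Theta$ requires $\|\theta\|\le R$. It also requires every section $\beta(\cdot,u)$ to have Hölder $C^{s_1}$ norm at most $R$, and every section $\beta(t,\cdot)$ to have $C^{s_2}$ norm at most $R$. We denote the curve model by $s_1=\infty$ and then write $s=s_2$.

### 2.2 Estimation

Let $T^c$ be the censoring time, $G$ its survival function, and $\tilde T=T\wedge T^c$. For $n$ independent subjects we observe $Z$, $W$, $\tilde T$ and the type of the observed event. With $\hat G$ the Kaplan–Meier estimator and $c_0$ the constant in Assumption A.1, define the weighted response of Scheike et al. (2008),

$$
\hat Y_i=\frac{I(T_i\le t_0\wedge T_i^c,\ D_i=1)}{\max\{\hat G(\tilde T_i-),c_0\}}.
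$$

Put $V=(Z,I(W_t>u))\in\mathbb R^L\oplus L^2([0,1]^2)$, so that $\eta_\gamma=\langle\gamma,V\rangle$. Write $\mathbb P_n$ for the sample average and $r_n=(\log n/n)^{1/2}$.

A *weight system* $\Phi$ is an $n\times n$ matrix whose entries are multiples of $1/n$ in $[-n,n]$. Each row $\phi$ assigns weights to the subjects. With $0/0=0$, define a seminorm on $e\in\mathbb R^n$ by

$$
\|e\|_\Phi=\max\Big\{\|\mathbb P_nVe\|,\ \max_{\phi\in\Phi}\frac{|\mathbb P_n\phi e|}{(\mathbb P_n\phi^2)^{1/2}}\Big\}.
$$

For a sufficiently large constant $z$, depending only on $c_0$, let

$$
w(\Phi)=\sup\{\|\beta-\tilde\beta\|_\infty:\ \gamma,\tilde\gamma\in\Theta,\ \|\mu_\gamma-\mu_{\tilde\gamma}\|_\Phi\le2zr_n\}.
$$

Let $\hat\Phi$ be the first minimizer of $w$ in a fixed ordering of the weight systems. It depends on the covariates and trajectories only. The confidence set is

$$
\mathcal C=\{\gamma\in\Theta:\ \|\hat Y-\mu_\gamma\|_{\hat\Phi}\le zr_n\}. \tag{2}
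$$

The band is the pointwise envelope of the slopes in $\mathcal C$, and $\hat\beta$ is its midpoint. If $\mathcal C$ is empty, set $\hat\beta=0$. The construction uses neither $H$ nor a model for $W$.

## 3 Asymptotic Properties and Inference

### 3.1 Asymptotic Properties

Assumption A.1 concerns censoring, covariates and the link. Assumptions A.2 and A.3 say that over a time span $\delta$ the trajectory moves by about $\delta^H$, and that part of this movement is locally random. They require neither stationarity nor Gaussianity.

**Proposition 1.** *Assumptions A.2 and A.3 hold in each of the following cases.*

*(a) $W=a+M+B$. The process $B$ is independent of $(a,M,Z)$. It is either fractional Brownian motion of index $H$, or a centered stationary Gaussian process with spectral density of order $(1+|\omega|)^{-1-2H}$. The trend $M$ is any continuous process with $M_0=0$ and $E|M_t-M_{t'}|^4\le C|t-t'|^{4H}$. The conditional density of $a$ given $(M,Z)$ is uniformly bounded above, and uniformly bounded away from zero on each compact set.*

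*(b) $H=1/2$ and, given $Z$, $W$ is a time-homogeneous, uniformly elliptic diffusion. Its coefficients and all their derivatives are bounded, and its initial density is bounded above and bounded away from zero on $[-1,2]$. These bounds are uniform in $Z$.*

Define

$$
\nu=\frac1{s_1}+\frac1{s_2}+(1+2H)\max\Big\{\frac1{s_1},\frac1{Hs_2}\Big\},
\qquad
\varepsilon_n=\Big(\frac{\log n}{n}\Big)^{1/(2+\nu)}. \tag{3}
$$

For a fixed law $Q$ of $(Z,W)$, let $\mathcal R_n(Q)=\inf_{\check\beta}\sup E\|\check\beta-\beta\|_\infty$. The supremum is over distributions satisfying (1) and A.1 with $\gamma\in\Theta$ and $(Z,W)\sim Q$. The estimator $\check\beta$ may use $Q$.

**Theorem 1.** *Under Assumptions A.1–A.3, for every $H\in(0,1)$, $s_1\in(0,\infty]$ and $s_2\in(0,\infty)$,*

$$
\mathcal R_n(Q)\asymp\varepsilon_n .
$$

*The estimator $\hat\beta$ attains this rate without using $Q$. Under $L^2$ loss the minimax risk lies between $cn^{-1/(2+\nu)}$ and $C\varepsilon_n$.*

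In the curve model,

$$
\varepsilon_n=(\log n/n)^{s/(2s+3+1/H)}.
$$

If risk depended on a single observed level, the exponent would be the classical $s/(2s+3)$ for the derivative of a regression function. Accumulating risk along the path adds $1/H$ to the denominator. Thus smoother signals are more informative about thresholds.

The surface model behaves differently. In (3), the term $(1+2H)/s_1$ increases with $H$, while $(2+1/H)/s_2$ decreases. When $s_1<s_2$, the best rate therefore occurs at the intermediate roughness $H=s_1/s_2$. A path must move enough to separate nearby times, yet stay long enough near each level to separate nearby thresholds.

### 3.2 Inference

**Theorem 2.**

*(i) Under Assumption A.1, whatever the law of $W$, $P(\gamma\in\mathcal C)\ge1-1/n$ for every $n\ge2$ and $\gamma\in\Theta$.*

*(ii) Under A.1 and A.2, the band has maximal width at most $C\varepsilon_n$ with probability at least $1-C/n$.*

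*(iii) Under A.1 and A.3, let a band have simultaneous coverage at least $0.9$ over $\Theta$. For large $n$, there is a parameter at which its maximal width is at least $c\varepsilon_n$ with probability at least $0.4$.*

The band accounts for approximation bias, so no truncation level or undersmoothing is involved.

A constant slope means that risk depends on the signal only through its time average, after clipping to the threshold range. For glucose, the time average is what HbA1c is meant to reflect. Parts (i) and (ii) immediately give a test of whether this average suffices.

**Corollary 1.** *Reject constancy of $\beta$ when $\mathcal C$ contains no constant slope. Under A.1, this test has level at most $1/n$. If A.2 also holds, its power is at least $1-C/n$ against every slope in $\Theta$ at uniform distance more than $C\varepsilon_n$ from the constants.*

## 4 Further Extensions

### 4.1 Smooth trajectories

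Smooth paths lack the local fluctuations used in Theorem 1. Information about a threshold can instead be obtained from paths that turn near it.

**Theorem 3.** *Consider the curve model under A.1 with $W=a+B$. Let $B$ be a nondegenerate centered stationary Gaussian process with a spectral density and $C^3$ paths, independent of $(a,Z)$. Suppose the conditional density of $a$ given $Z$ is uniformly bounded away from zero on each compact set. Then*

$$
\mathcal R_n(Q)\asymp(\log n/n)^{s/(2s+4)}.
$$

*The same band (2) attains this rate, and Theorem 2(ii)–(iii) hold with it.*

This is the curve rate with $H=1$. Further smoothness of the signal, even analyticity, does not improve it.

### 4.2 Trajectories stored as interval means

Suppose risk follows the curve model along the continuous path, but only the averages of $W$ over $m$ equal intervals are stored. Let $\mathcal R_{n,m}$ be the resulting minimax risk, with $Q$ known.

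**Theorem 4.** *Assume A.1, with $g$ real analytic. Let $W$ be Brownian motion with $W_0\sim N(0,1)$, independent of $Z$. Put $\varepsilon_n=(\log n/n)^{s/(2s+5)}$. For large $n$, uniformly over powers of two $m$,*

$$
c\{\varepsilon_n+(m^{1/2}\log^4n)^{-s}\}\le\mathcal R_{n,m}\le C\{\varepsilon_n+m^{-s/2}\}.
$$

With fixed $m$, enlarging the cohort therefore yields at best a logarithmic rate. Up to logarithms, the full rate is retained exactly when $m\gtrsim n^{2/(2s+5)}$.

## 5 Discussion

For the signal classes studied here, the difficulty of occupation-time regression is set by one property of the trajectory, its roughness. The nonlinear link and independent censoring affect only the constants.

Several limitations remain.

- The band requires $(s_1,s_2,R)$. This is unavoidable in general for honest bands (Low, 1997).
- Its constants are conservative, and we give no efficient algorithm for minimizing $w$. We report no numerical study.
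- The curve model is not covered for differentiable paths with fewer than three derivatives, and the surface model is covered only for $H<1$.
- Theorem 4 leaves a logarithmic gap, and its upper bound uses the known Brownian law.

## Appendix

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $m$, $\varepsilon$ or $\gamma$.

### A.1 Assumptions

**Assumption A.1.** The function $g:\mathbb R\to(0,1)$ is $C^3$ with $g'>0$. The censoring time has a continuous distribution and is independent of $(T,D,Z,W)$. For a known $c_0\in(0,\{1-g(0)\}/2]$,

$$
P(\tilde T>t_0)\ge c_0,\qquad \|Z\|\le1/c_0,\qquad EZZ^\top\succeq c_0I.
$$

**Assumption A.2.** For each $N\ge1$, divide $[0,1]$ into blocks $I_i$ of length $\delta=1/N$, and let $\bar W_i$ be the average of $W$ on $I_i$. On a possibly enlarged space there is a $\sigma$-field $\mathcal G\supseteq\sigma(Z)$ given which the restrictions of $W$ to the blocks are independent. There are also $\mathcal G$-measurable variables $\xi_i$ such that, for all intervals $U\subset[0,1]$ and $t\in I_i$,

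$$
E\{\operatorname{Var}(\bar W_i\mid\mathcal G);\ \xi_i\in U\}\ge c\delta^{2H}|U|,
\qquad
E\{1+\delta^{-4H}(W_t-\xi_i)^4;\ \xi_i\in U\}\le C|U|.
$$

The constants do not depend on $N$.

**Assumption A.3.** For all $t,t'$ and $\omega\ne0$,

$$
E(W_t-W_{t'})^2\le C|t-t'|^{2H},\qquad
\int_0^1|Ee^{\mathrm i\omega(W_t-W_{t'})}|\,dt\le C|\omega|^{-1/H}.
$$

### A.2 The stability inequality

For $\gamma,\tilde\gamma\in\Theta$, write

$$
\Delta=\beta-\tilde\beta,\quad b=\|\Delta\|_\infty,\quad \eta=\eta_\gamma,\quad\tilde\eta=\eta_{\tilde\gamma},\quad d=\eta-\tilde\eta,\quad \Psi=\mu_\gamma-\mu_{\tilde\gamma}.
$$

Let $\|d\|_2^2=Ed^2$, and extend slopes by zero at levels outside $[0,1]$. All indices lie in a fixed compact interval, on which $c\le g'\le C$.

**Lemma 1.** *Assume A.1 and A.2, and let $0<\varepsilon\le1$. There are at most $C\varepsilon^{-1/s_1-1/s_2}$ functions $\phi_j(Z,W)$, with $|\phi_j|\le\varepsilon^{-1-\nu}$ and $E\phi_j^2\le C\varepsilon^{-\nu}$, such that for all $\gamma,\tilde\gamma\in\Theta$,*

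$$
b\le C\Big\{\varepsilon+\max_j|E\phi_j\Psi|+\varepsilon^{-1/(2s_2)}\|d\|_2\Big\}. \tag{4}
$$

*Proof.* We may assume $b\ge\varepsilon$.

**Step 1: the difference is nearly constant on small boxes.** If $\|f\|_{C^s}\le2R$ and $\|f\|_\infty\le b\le2R$, then

$$
|f(x)-f(y)|\le Cb\,(|x-y|b^{-1/s})^{s\wedge1}.
$$

For $s\le1$ this is the Hölder condition. For $s>1$ it follows from the Landau–Kolmogorov inequality $\|f'\|_\infty\le Cb^{1-1/s}$.

Take a large constant $K$. Set $J_l=\lceil K\varepsilon^{-1/s_l}\rceil$ and $h_l=1/J_l$, except that $J_1=1$ in the curve model. Divide the square into boxes of size $h_1\times h_2$. On each box, $\Delta$ oscillates by at most $\varrho b$, where $\varrho\to0$ as $K\to\infty$.

Choose a multiple $N$ of $J_1$ with

$$
\sigma:=N^{-H}\le h_2/K,\qquad N\le C_K\max(J_1,J_2^{1/H}).
$$

Apply Assumption A.2 with this $N$.

**Step 2: the weights.** For a box $A\times U$, let $U'$ be the middle half of $U$ and put $\mathbf 1_i=I(\xi_i\in U')$. Define

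$$
\phi=\frac1{h_1h_2\sigma^2}\sum_{I_i\subset A}\mathbf 1_i\{\bar W_i-E(\bar W_i\mid\mathcal G)\}. \tag{5}
$$

The $h_1/\delta$ summands are conditionally independent and centered. Hence

$$
E\phi^2\le\frac{C}{h_1h_2\delta\sigma^2}\le C_K\varepsilon^{-\nu}.
$$

**Step 3: resampling one block.** Choose a box containing a maximizer of $|\Delta|$. After interchanging the two parameters if necessary, $|\Delta-b|\le\varrho b$ on this box.

Fix $I_i\subset A$. Let $W^*$ be $W$ with block $i$ replaced by a conditionally independent copy given $\mathcal G$. A star denotes evaluation at $W^*$. Conditional independence and exchangeability give

$$
E[\mathbf 1_i\{\bar W_i-E(\bar W_i\mid\mathcal G)\}\Psi]
=\tfrac12E[\mathbf 1_i(\bar W_i-\bar W_i^*)(\Psi-\Psi^*)]. \tag{6}
$$

Apply the mean value theorem to $(x,y)\mapsto g(x+y)-g(x)$. It yields

$$
\Psi-\Psi^*=p(d-d^*)+q(\tilde\eta-\tilde\eta^*),\qquad c\le p\le C,\quad |q|\le C(|d|+|d^*|).
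$$

Put $S_t=|W_t-\xi_i|+|W_t^*-\xi_i|$ and $S=(\delta^{-1}\int_{I_i}S_t^4dt)^{1/4}$. Assumption A.2 and Hölder's inequality imply

$$
E(\mathbf 1_iS^k)\le Ch_2\sigma^k,\qquad 0\le k\le4.
$$

Also, $|\bar W_i-\bar W_i^*|\le S$ and $|\tilde\eta-\tilde\eta^*|\le R\delta S$.

On $\{\xi_i\in U'\}$, both $W_t$ and $W_t^*$ lie in $U$ unless $S_t>h_2/4$. Everywhere, $|\Delta-b|\le2b$. Therefore, on this event,

$$
d-d^*=\int_{I_i}\!\int_{W_t^*}^{W_t}\Delta(t,u)\,du\,dt=b\delta(\bar W_i-\bar W_i^*)+e,
\qquad |e|\le b\delta(\varrho S+8S^2/h_2).
$$

The variance lower bound in A.2 now gives

$$
E[\mathbf 1_ip(\bar W_i-\bar W_i^*)(d-d^*)]\ge b\delta h_2\sigma^2(c-C\varrho-C/K).
$$

These constants do not depend on $K$. Fix $K$ so that the last factor is at least $c/2$.

Since $d^*$ has the law of $d$, Cauchy–Schwarz bounds the contribution of $q$ by

$$
C\delta E\{\mathbf 1_iS^2(|d|+|d^*|)\}\le C\delta\sigma^2h_2^{1/2}\|d\|_2.
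$$

Summing (6) over the blocks gives $E\phi\Psi\ge cb-Ch_2^{-1/2}\|d\|_2$.

**Step 4: observability and boundedness.** Replace each $\phi$ by $E(\phi\mid Z,W)$. This preserves $E\phi\Psi$ and does not increase $E\phi^2$. Then clip it at $\pm\varepsilon^{-1-\nu}$. As $|\Psi|\le1$, clipping changes $E\phi\Psi$ by at most $\varepsilon^{1+\nu}E\phi^2\le C\varepsilon$. This proves (4). ∎

### A.3 Coverage and upper bounds

*Proof of Theorem 2(i).* Let $Y_i^G$ be $\hat Y_i$ with its denominator replaced by $G(\tilde T_i)$. Given the covariates and trajectories, the $Y_i^G$ are independent, lie in $[0,1/c_0]$, and have means $\mu_{\gamma,i}$. The matrix $\hat\Phi$ is fixed under this conditioning.

Apply Hoeffding's inequality to each row of $\hat\Phi$, and its Hilbert-space version (Pinelis, 1994) to the term involving $V$. With probability at least $1-1/(2n)$,

$$
\|Y^G-\mu_\gamma\|_{\hat\Phi}\le Cr_n.
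$$

The Kaplan–Meier inequality of Bitouzé et al. (1999), with event and censoring times interchanged, states that

$$
P\Big\{\sqrt n\sup_tP(T>t)|\hat G(t)-G(t)|>x\Big\}\le2.5e^{-2x^2+Cx}
$$

for an absolute constant $C$. Thus $\max_i|\hat Y_i-Y_i^G|\le Cr_n$ with probability at least $1-1/(2n)$. By Cauchy–Schwarz, $\|\hat Y-Y^G\|_{\hat\Phi}\le Cr_n$ on that event. All these constants depend only on $c_0$, so a sufficiently large $z$ proves the claim. ∎

*Proof of Theorem 2(ii) and the upper bound in Theorem 1.* The triangle inequality bounds the width by $w(\hat\Phi)$. It therefore suffices to exhibit one weight system with $w\le C\varepsilon_n$.

Apply Lemma 1 with $\varepsilon=\varepsilon_n$, so that $r_n=\varepsilon^{1+\nu/2}$. For large $n$ there are at most $n$ functions $\phi_j$, each bounded by $n$. Evaluate them on the sample, round to multiples of $1/n$, and pad with zero rows. Call the result $\Phi^0$. Rounding changes $\mathbb P_n\phi_j\Psi$ and $(\mathbb P_n\phi_j^2)^{1/2}$ by at most $1/n$.

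The set $\Theta$ and the vectors $V$ are bounded in Hilbert norm. Symmetrization and contraction (Ledoux and Talagrand, 1991) give

$$
E\sup_{\gamma\in\Theta}|(\mathbb P_n-E)\phi_j\mu_\gamma|\le C(E\phi_j^2/n)^{1/2}.
$$

For a class bounded by $B_0$ with variances at most $v_0$, Bousquet's (2002) inequality bounds such a supremum by twice its mean plus $C\{(v_0x/n)^{1/2}+B_0x/n\}$, with probability at least $1-e^{-x}$. Use it with $x=2\log n$, together with Bernstein's inequality and the Hilbert-space Hoeffding inequality. With probability at least $1-C/n$, simultaneously in $j$,

$$
\sup_\gamma|(\mathbb P_n-E)\phi_j\mu_\gamma|\le C\varepsilon,\qquad
\mathbb P_n\phi_j^2\le C\varepsilon^{-\nu},\qquad
\|(\mathbb P_n-E)V\otimes V\|_{\rm HS}\le Cr_n. \tag{7}
$$

On this event, consider any pair with $\|\Psi\|_{\Phi^0}\le2zr_n$. The row constraints and (7) give $\max_j|E\phi_j\Psi|\le C\varepsilon$. The constraint involving $V$ gives

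$$
c\,\mathbb P_nd^2\le\mathbb P_nd\Psi\le2zr_n\|\gamma-\tilde\gamma\|.
$$

Assumption A.1 implies $\|\gamma-\tilde\gamma\|\le C(\|d\|_2+b)$. Using the last bound in (7) and the boundedness of $\Theta$, we obtain $\|d\|_2^2\le Cr_n(\|d\|_2+b)$. Hence

$$
\|d\|_2\le C\{r_n+(r_nb)^{1/2}\}. \tag{8}
$$

Since $\nu\ge2/s_2$, we have $\varepsilon^{-1/s_2}r_n\le\varepsilon$. Substitution into (4) yields $b\le C\{\varepsilon+(\varepsilon b)^{1/2}\}$, and so $b\le C\varepsilon$.

This proves Theorem 2(ii). Combining it with part (i) and $\|\hat\beta-\beta\|_\infty\le2R$ proves the risk bound. ∎

### A.4 Lower bounds

*Proof of Theorem 2(iii) and the lower bounds in Theorem 1.* Take $\theta=0$ and a censoring law supported above $t_0$. Let subjects without a cause-1 event by $t_0$ remain event-free past $t_0$, with fixed time and cause distributions in each group. The experiment then reduces to binary regression. Assumption A.1 holds for all sufficiently small slopes.

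Put $\varepsilon=\varepsilon_n$ and $h_l=\varepsilon^{1/s_l}$. Choose nonzero $f,\chi\in C_c^\infty(0,1)$ such that $\int\chi=0$ and $\hat f$ vanishes at zero to order at least $1/H$. In the curve model take $\chi=1$ and $h_1=1$ instead. For small fixed $a>0$ and $0\le v\le1-h_2$, the slope

$$
\beta_v(t,u)=a\varepsilon\,\chi(t/h_1)f'\{(u-v)/h_2\}
$$

belongs to the parameter space. Its index is

$$
A_v=a\varepsilon h_2\int\chi(t/h_1)f\{(W_t-v)/h_2\}\,dt.
$$

Plancherel's identity in $v$ gives

$$
\int_{\mathbb R}EA_v^2\,dv=\frac{a^2\varepsilon^2h_2^4}{2\pi}\int|\hat f(h_2\omega)|^2\Lambda(\omega)\,d\omega,
\qquad
\Lambda(\omega)=E\Big|\int\chi(t/h_1)e^{\mathrm i\omega W_t}dt\Big|^2 .
$$

The second part of A.3 gives $\Lambda(\omega)\le Ch_1|\omega|^{-1/H}$. In the surface model, $\int\chi=0$ and the first part of A.3 also give $\Lambda(\omega)\le C\omega^2h_1^{2+2H}$. Consequently, in both models,

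$$
\int EA_v^2\,dv\le Ca^2\varepsilon^2h_1h_2\min\{h_2^{2+1/H},h_1^{1+2H}\}=Ca^2\varepsilon^{2+\nu}. \tag{9}
$$

Averaging over the offset of a grid with spacing $h_2$, we find $M\asymp1/h_2$ disjointly supported slopes whose average value of $EA_v^2$ is at most $Ca^2\varepsilon^{2+\nu}$. Their average Kullback–Leibler divergence from the zero-slope model is thus at most $Ca^2\log n$. On the other hand, $\log M\ge c\log n$, and the slopes are separated by $ca\varepsilon$.

For small $a$, Fano's inequality (Tsybakov, 2009) shows that every estimator has error at least $c\varepsilon$ with probability at least $1/2$ at one of these slopes. This gives the risk bound. Applying it to the midpoint of a band gives Theorem 2(iii).

For $L^2$ loss, set $\varepsilon=n^{-1/(2+\nu)}$ and use signed sums of disjoint translates of the same bump in both coordinates. Bound (9) holds for every time translate. For a suitable offset, neighboring sign vectors therefore have average divergence at most $Ca^2$. Assouad's lemma gives risk at least $c\varepsilon$. ∎

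### A.5 Proof of Proposition 1

(a) Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$, and let $\psi_i$ be its translate and dilate to $I_i$. For $h=\sum_ix_i\psi_i$, interpolation between $L^2$ and the second-order Sobolev space gives

$$
\int(1+|\omega|)^{1+2H}|\hat h(\omega)|^2d\omega\le C\delta^{-2H}\sum_ix_i^2.
$$

For any finitely supported signed measure $\pi$, Cauchy–Schwarz in the spectral representation now yields

$$
\Big(\int h\,d\pi\Big)^2\le C\delta^{-2H}\sum_ix_i^2\cdot\operatorname{Var}\Big(\int B\,d\pi\Big).
$$

For fractional Brownian motion this step uses $h(0)=0$. Maximizing over $(x_i)$ shows that the covariance of $B$ dominates that of $c\delta^H\sum_i\zeta_i\psi_i$, with independent standard normal $\zeta_i$.

We may therefore realize $B=B^\circ+c\delta^H\sum_i\zeta_i\psi_i$, with $B^\circ$ an independent continuous Gaussian process. Take $\mathcal G=\sigma(a,M,Z,B^\circ)$, and let $\xi_i$ be the value of $W$ at the left endpoint of $I_i$. The blocks are conditionally independent, and $\operatorname{Var}(\bar W_i\mid\mathcal G)$ is a fixed positive multiple of $\delta^{2H}$.

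The density bounds on $a$, uniform tightness of $M_t+B_t$, and the fourth moments of the increments give A.2. Assumption A.3 follows from the increment bounds and

$$
|Ee^{\mathrm i\omega(W_t-W_{t'})}|\le e^{-c\omega^2|t-t'|^{2H}}.
$$

(b) Let $\mathcal G$ be generated by $Z$ and the values of $W$ at all block endpoints, with $\xi_i$ as above. The Markov property gives conditional independence.

The Lamperti transformation is increasing and bi-Lipschitz, and it produces a diffusion with unit noise and smooth bounded drift. By Girsanov's formula, each bridge of this diffusion has density between $e^{-C\delta}$ and $e^{C\delta}$ relative to a Brownian bridge. Under the Brownian bridge, split off the Gaussian coordinate along the tent function of height one. This coordinate has variance $\delta/4$, and $\bar W_i$ increases in it with slope at least $c$. Hence $\operatorname{Var}(\bar W_i\mid\mathcal G)\ge c\delta$.

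The usual increment bounds and two-sided Gaussian bounds on the transition density $p_t$ (Aronson, 1967) complete A.2. The estimate $\int|\partial_y^3p_t(x,y)|dy\le Ct^{-3/2}$ (Friedman, 1964) bounds the characteristic function of an increment by $C\min\{1,(|\omega|\sqrt t)^{-3}\}$. This gives A.3. ∎

### A.6 Proof of Theorem 3

Here $E(B_t-B_{t'})^2\asymp|t-t'|^2$ on $[0,1]$. Thus A.3 holds with $H=1$, and Section A.4 proves the lower bounds. For the upper bounds it suffices to prove Lemma 1 with $\nu=4/s$, after which Section A.3 applies unchanged.

**Reduction to an Abel equation.** The law of $B$ has full support in $C^3[0,1]$. Indeed, a distribution supported in $[0,1]$ that annihilates $B$ has an entire Fourier transform vanishing on a set of positive measure, and is therefore zero.

Let $\mathcal E$ be the positive-probability event that $B$ is within $C^3$ distance $1/10$ of $-(t-1/2)^2$. Condition on $(B,Z)$ in this event. The variable $v=\max_tW_t$ has a density $p(v)\ge c$ on $[-1,1]$. As a function of $v$,

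$$
\eta(v)=\theta^\top Z+(\beta*\mathcal M)(v),\qquad
\mathcal M(x)=|\{t:\max B-B_t<x\}|.
$$

Write $\max B-B_t=y(t)^2$, with $y$ increasing. Taylor's formula shows that $j=dt/dy$ is Lipschitz and bounded above and away from zero, uniformly on $\mathcal E$. Extend $j$ by zero outside the range of $y$. Using dots for derivatives, for $x>0$,

$$
\dot{\mathcal M}(x)=\frac{j(\sqrt x)+j(-\sqrt x)}{2\sqrt x}=j(0)x^{-1/2}+\mathcal K(x).
$$

The remainder $\mathcal K$ is bounded and, apart from two jumps, satisfies $|\dot{\mathcal K}(x)|\le C/x$. Set it to zero for $x<0$. Then

$$
\int_{-\infty}^1|\mathcal K(x)-\mathcal K(x-r)|\,dx\le Cr^{3/4}\qquad(r>0). \tag{10}
$$

**Inversion.** For $f$ vanishing on the negative axis, define

$$
\partial f(v)=\lim_{\tau\downarrow0}\int_\tau^\infty\{f(v)-f(v-r)\}r^{-3/2}dr.
$$

Marchaud's inversion formula states that $\partial(\Delta*x_+^{-1/2})=2\pi\Delta$, with convergence in $L^1$ (Samko et al., 1993, Section 6).

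For $\lambda\ge1$, put $b_\lambda=\sup_ue^{-\lambda u}|\Delta(u)|$ and $d_0=(\theta-\tilde\theta)^\top Z$. Until $\lambda$ is fixed below, constants do not depend on it. For $0\le v\le1$,

$$
|\dot d(v)|+|d(v)-d_0|\le Ce^{\lambda v}\lambda^{-1/2}b_\lambda.
$$

By (10) and boundedness of $\mathcal K$, the increment of $\Delta*\mathcal K$ from $v-r$ to $v$ is at most $Ce^{\lambda v}b_\lambda\min(r^{3/4},1/\lambda)$ in modulus. Integration against $r^{-3/2}$ gives

$$
|\partial\dot d-2\pi j(0)\Delta|\le Ce^{\lambda v}\lambda^{-1/3}b_\lambda.
$$

The same calculations with $\lambda=1$ bound $\dot\eta$, $\dot{\tilde\eta}$ and $\partial\dot{\tilde\eta}$ by $C$.

For Lipschitz $q$, the definition of $\partial$ gives

$$
|\partial(qf)(v)-q(v)\partial f(v)|\le2\sup_{[0,v]}|\dot q|\,\sup_{[0,v]}|f|.
$$

Apply this to both terms of $\dot\Psi=g'(\eta)\dot d+\{g'(\eta)-g'(\tilde\eta)\}\dot{\tilde\eta}$. The expression in braces and its derivative are bounded by $C(|d|+|\dot d|)$. We obtain, on $(0,1)$,

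$$
|\partial\dot\Psi-2\pi j(0)g'(\eta)\Delta|\le C(|d_0|+e^{\lambda v}\lambda^{-1/3}b_\lambda). \tag{11}
$$

**The weights.** Use the cells of width $h=h_2$ from Step 1 of Lemma 1. In each cell place a rescaled smooth probability density $k$, supported in its interior, and put

$$
\varphi(v)=\int_0^\infty\{k(v)-k(v+r)\}r^{-3/2}dr.
$$

Then $\varphi(1)=0$, and scaling gives $\|\dot\varphi\|_2\le Ch^{-2}$. Since $\Psi$ is constant for $v\le0$, integration by parts yields

$$
\int k\,\partial\dot\Psi=\int_0^1\varphi\dot\Psi=\int_{-1}^1\tilde\varphi\Psi,
\qquad
\tilde\varphi=-\dot\varphi I_{[0,1]}-\varphi(0)I_{[-1,0)}.
$$

Define $\phi=I_{\mathcal E}\tilde\varphi(v)/p(v)$. Then $E\phi^2\le Ch^{-4}$ and $E\phi\Psi=E(I_{\mathcal E}\int k\,\partial\dot\Psi)$.

Fix $\lambda$ large. Next fix $K$ so that $\varrho\le e^{-\lambda}/2$ and $\lambda h\le1$. Suppose $b\ge\varepsilon$, and let $u_0$ attain $b_\lambda$. We have $|\Delta(u_0)|=e^{\lambda u_0}b_\lambda\ge e^{-\lambda}b$. Thus $\Delta$ has constant sign and modulus at least $|\Delta(u_0)|/2$ on the cell containing $u_0$. For this cell, (11) gives

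$$
|E\phi\Psi|\ge cb-CE|d_0|.
$$

Finally, $d=d_0$ on $\{v<0\}$, which has conditional probability at least $c$ given $Z$. Therefore $E|d_0|\le C\|d\|_2$. Step 4 of Lemma 1 completes the proof. ∎

### A.7 Proof of Theorem 4

**Upper bound.** For bounded $m$ the claim is trivial. Otherwise take $\varepsilon=\max(\varepsilon_n,K_1m^{-s/2})$, with $K_1$ large. In Lemma 1 we may then choose $N$ to be a power of two with $4N\le m$.

Let $\psi_i$ be the quadratic B-spline on the first three quarters of $I_i$, with knots at the quarter points and height one. Put

$$
\zeta_i=\frac{\int\psi_i'\,dW}{\int\psi_i'^2}=-\frac{\int\psi_i''W\,dt}{\int\psi_i'^2}.
$$

Because $\psi_i''$ is constant on the storage intervals, $\zeta_i$ is a function of the stored means. The $\zeta_i$ are independent centered normal variables with variance of order $\delta$. They are also independent of $W^\circ=W-\sum_i\zeta_i\psi_i$.

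Take $\mathcal G=\sigma(Z,W^\circ)$, and let $\xi_i$ be the average of $W^\circ$ on $I_i$. Both $\xi_i-W_0$ and $W_t-\xi_i$ are independent of $W_0$, so the bounds in A.2 follow as in Proposition 1(a). The variable $\xi_i$ is also a function of the stored means. Hence so are the weights (5).

Let $\bar V$ be $V$ computed from the step path formed by the stored means. Choose any $\tilde\gamma\in\Theta$ satisfying

$$
\max_j|\mathbb P_n\phi_j\hat Y-E\phi_j\mu_{\tilde\gamma}|\le C\varepsilon,\qquad
\|\mathbb P_n\bar V\hat Y-E\bar V\mu_{\tilde\gamma}\|\le Cr_n,
$$

and use zero if none exists. Since $r_n\le\varepsilon^{1+\nu/2}$, the concentration bounds of Section A.3 show that the truth is feasible with probability at least $1-C/n$.

On that event, $\max_j|E\phi_j\Psi|\le C\varepsilon$. Moreover, $\|d-\langle\gamma-\tilde\gamma,\bar V\rangle\|_2\le Cbm^{-1/2}$. Thus

$$
c\|d\|_2^2\le Ed\Psi\le Cr_n(\|d\|_2+b)+Cbm^{-1/2}\|d\|_2 .
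$$

This gives (8) with the additional term $Cbm^{-1/2}$. In (4), that term contributes at most $Cbm^{-1/4}$, which is absorbed into the left side for large $m$. Hence $b\le C\varepsilon$.

**Lower bound.** The term $\varepsilon_n$ follows from Theorem 1. For the other term, use the binary submodel of Section A.4.

Choose a nonzero $\chi\in C_c^\infty(0,1)$ with $|\hat\chi(\omega)|\le Ce^{-|\omega|^{1/2}}$, for example a suitable Gevrey bump. Set

$$
\Omega=m^{1/2}\log^4n,\qquad F(u)=a\Omega^{-1-s}\chi(u)\cos(\Omega u).
$$

For small fixed $a$, the slopes $\pm F'$ are admissible and are separated by $c\Omega^{-s}$. Their indices are $\pm A$, where $A=\int F(W_t)dt$. It suffices to prove

$$
|E\{g(A)-g(-A)\mid\text{stored means}\}|\le n^{-2}, \tag{12}
$$

because the two sample distributions are then within total variation $1/n$.

Normalize $\hat F$ by $F(u)=\int e^{\mathrm i\omega u}\hat F(\omega)d\omega$. Then $\|F\|_\infty\le\|\hat F\|_1\to0$, uniformly in $m$. The Taylor series of $g(A)-g(-A)$ contains only odd powers $k$, with coefficients bounded by $C^k$. The terms with $k>\log n$ sum to $o(n^{-2})$.

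Fix an odd $k\le\log n$ and times $t_1,\ldots,t_k$. Split these times into clusters at gaps larger than $\ell=1/(4mk)$. Some cluster $J$ has odd size. Let $h^0$ equal one on its convex hull and decrease linearly to zero over distance $\ell$ on either side. Its support has length at most $1/(2m)$, so it meets at most two storage intervals.

Each of these intervals contains an open subinterval of length at least $1/\{m(k+1)\}$ that is free of the $t_l$. Subtract a tent function there to make the integral over the storage interval zero. The resulting function $h$ has zero stored means and satisfies

$$
h(t_l)=I(l\in J),\qquad h(0)^2+\int h'^2\le Cmk^3.
$$

The last expression is the squared Cameron–Martin norm of $h$. Hence $W=W^\circ+\zeta h$, where $\zeta$ is centered normal, independent of $W^\circ$, and has variance at least $c/(mk^3)$. The stored means depend only on $W^\circ$. Fourier inversion gives

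$$
\Big|E\Big\{\prod_{l=1}^kF(W_{t_l})\Bigm|W^\circ\Big\}\Big|
\le\|\hat F\|_1^{k-|J|}\int\prod_{l\in J}|\hat F(\omega_l)|\,
\exp\Big\{-\frac{c(\sum_{l\in J}\omega_l)^2}{mk^3}\Big\}\,d\omega .
$$

Suppose every $\omega_l$ is within $\Omega/(2k)$ of $\pm\Omega$. Since $|J|$ is odd, $|\sum\omega_l|\ge\Omega/2$, and the exponential factor is at most $e^{-c\log^5n}$. The mass of $|\hat F|$ outside these two neighborhoods is at most $Ce^{-c\log^{3/2}n}$. Integrating over the times, we obtain

$$
|E(A^k\mid\text{stored means})|\le Ck\|\hat F\|_1^{k-1}e^{-c\log^{3/2}n}.
$$

Summing the Taylor series proves (12). ∎
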